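# Lower Bounds for Recharging a Delivery Robot along a Given Customer Sequence

Claude

*Autonomous unpublished manuscript*

## Abstract

Routing algorithms for delivery robots repeatedly test whether a sequence of $S$ customers can be served on time when the robot may recharge at any of $d$ depots. Schaudt, Clausen, and Klein solve this problem in $O(Sd^2)$ time by propagating time-battery curves. We investigate how far their method can be improved. For general metric travel times, every straight-line program of monotone binary operations needs $\Omega(Sd^2/\log^3(Sd))$ steps, which is tight up to the logarithmic factor if $S\ge d$. In the Euclidean plane, we reduce the running time to $O(Sd\log^2 d)$. Truly subquadratic time in $S+d$ would carry over to the longest common subsequence problem, even if the depots are collinear and the customers share nine addresses. Two further bounds hold for arbitrary encodings. Time-battery curves have optimal worst-case size up to a constant factor, even for collinear depots. They also have no counterpart for the middle part of a tour: with only two depots, a summary of $S$ consecutive customers can require $\Omega(S\log S)$ bits.

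**Keywords:** Delivery Robots, Partial Recharging, Dynamic Program, Time-Battery Curve, Lower Bounds, Monotone Circuits

## 1 Introduction

A delivery robot carries one parcel at a time and has a small battery. Between two deliveries it must stop at a depot, and it may pass through several depots to recharge. Even when the order of the customers is known, a planner still has to select these depots and the recharging times.

Schaudt et al. [15] make these decisions with a dynamic program. At every customer, it stores a *time-battery curve* with at most $d$ linear elements, which describes the trade-off between the arrival time and the state of charge (SoC). Passing to the next customer takes $O(d^2)$ time. Their branch-and-price algorithm extends such curves forward and backward, so the depots never appear in its search graph.

Three questions follow from this design. Can the curves be propagated faster? Can a smaller label replace them? Can a similar label describe the middle part of a tour, as is customary in local search? We obtain the following answers for every fixed rational charging rate.

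- In the Euclidean plane, $O(Sd\log^2 d)$ time suffices. With integer data, this includes the rounded distances used in the experiments of [15] (Theorem 1).
- For general metrics, no comparable improvement is possible by a fixed recursion built from monotone operations (Theorem 2).
- Already with collinear depots, the problem contains the longest common subsequence problem for strings of lengths $\Theta(S)$ and $\Theta(d)$ (Theorem 3).
- A label for the beginning of a tour needs $\Omega(d\log d)$ bits on instances where a curve occupies $O(d\log d)$ bits (Theorem 4).
- A label for the middle of a tour can need as many bits, up to a constant factor, as the list of its customers. Two depots suffice for this (Theorem 5).

Theorem 2 restricts the type of algorithm, and Theorem 3 is a reduction. None of the results assumes a complexity hypothesis.

Section 2 reviews related work, and Section 3 fixes the model. Section 4 presents the faster dynamic program, and Section 5 the lower bounds. Section 6 lists open questions. The proofs are collected in the appendices.

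## 2 Literature Review

Our work draws on two areas: recharging along a given route, and lower bounds for problems that are solvable in polynomial time.

Khuller et al. [9] give polynomial algorithms for refueling problems without time windows. Roberti and Wen [14] insert recharging paths into a tour with time windows by labeling. Uroić and Đurasević [17] combine charging with route splitting on Euclidean instances, and each of their extensions enumerates all pairs of stations. For the model considered here, the $O(Sd^2)$ bound of [15] is the best we know of, and we know of no earlier lower bound. Our planar algorithm uses the shortest path technique of Wang and Xue [18] for unit-disk graphs. What we add is the reduction of a step with time windows and partial recharges to one such computation.

Irnich [7] studies when resource extension functions can be generalized to route segments. Schiffer and Walther [16] evaluate local search moves with partial recharging in constant time, with the station visits listed in the route. In contrast, Theorem 5 shows that segment data of bounded size cannot exist when the depots are left implicit and are chosen optimally.

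Polynomial lower bounds have often been based on the APSP, NFA acceptance, or strong exponential time hypotheses. Refutations of all three were reported in 2026, see [2], [8], and [10]. We use the approximation method of Razborov [13] instead. With this method, Alon and Boppana [3] show that monotone Boolean circuits need $\Omega(n^3/\log^3 n)$ gates to detect a triangle. Pudlák [12] and Haken and Cook [6] prove lower bounds for circuits with arbitrary monotone real gates. Claim 4 adapts these ideas to unbalanced tripartite graphs. Testing one vertex after another for a triangle resembles the reduction of Potechin and Shallit [11] for automata. Finally, Abboud et al. [1] show that faster algorithms for longest common subsequences imply circuit lower bounds. These implications do not depend on the refuted hypotheses.

## 3 Problem Description

We use the model of [15]. There are a set $D$ of $d$ depots and customers $1,\dots,S$, to be served in this order. Service at customer $j$ takes $\tau_j$ time units and must start within $[l_j,u_j]$. We write $u_j=\infty$ for a finite bound that is too large to matter. The travel times $c_{i,k}$ are symmetric and satisfy the triangle inequality, and $c_j=\min_{k\in D}c_{j,k}$.

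Driving consumes one unit of energy per time unit, and the battery holds $B$ units. At a depot, the vehicle may wait or recharge $\alpha$ units per time unit. Throughout, $\alpha>0$ is a fixed rational number and $\beta=1+1/\alpha$.

The vehicle starts at time zero with a full battery at a depot of its choice. It visits at least one depot between consecutive customers and ends at a depot. The sequence is *feasible* if this can be done within the time windows and with an SoC in $[0,B]$. It is optimal to start at the depot nearest to customer 1. We therefore replace $l_1$ by $\max\{l_1,c_1\}$, disregard the starting time, and assume $l_j\le u_j$ for all $j$.

An instance is *planar* if its locations are given as points in the plane and one of the following holds:

- the travel times are the Euclidean distances, or
- the travel times are the Euclidean distances rounded up, and $B$, the windows, and the service times are integers.

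All planar results hold for both conventions.

**Definition 1.** *A* route *specifies, for each customer $j$, the last depot $g_j$ before it and the first depot $h_j$ after it. For $j<S$, it also specifies a simple depot path from $h_j$ to $g_{j+1}$, possibly without edges. Let $p_j=c_{j,g_j}$ and $q_j=c_{j,h_j}$. The route is* admissible *if $p_j+q_j\le B$ for all $j$ and no edge of a depot path is longer than $B$.*

Table 1 contains the remaining notation.

| Symbol | Meaning |
|---|---|
| $\lambda_j$ | length of a given route from customer $j-1$ to customer $j$ |
| $\delta_j$ | $\min_{k\in D}(c_{j-1,k}+c_{j,k})$, a lower bound on $\lambda_j$ |
| $\Lambda^*$ | minimum of $p_1+\sum_{j\ge2}\lambda_j+q_S$ over admissible routes |
| $\Delta(h,g)$ | length of a shortest depot path from $h$ to $g$ with edges of length at most $B$ |

Table 1: Notation

An instance has a *single deadline* $T$ if all service times are zero, all given windows open at zero, and $u_j\ge u_S=T$ for all $j$.

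**Observation 1.** *An instance with a single deadline is feasible if and only if $F(\Lambda^*)\le T$, where*
$$F(\Lambda)=\Lambda-c_S+\max\{0,\Lambda-B\}/\alpha .$$

Indeed, before the last service the vehicle must drive at least $\Lambda^*-c_S$ units and recharge at least $\Lambda^*-B$ units. On a shortest admissible route, this time is attained by charging only what is missing to reach the next depot. Note that $F$ has slope at least one.

## 4 Dynamic Programming Algorithm

### 4.1 Preliminary Remarks

A deadline can force a detour *after* the customer to which it applies.

**Example 1.** *Let $\alpha=1$ and $B=10$, with depots $k=(0,0)$ and $h=(4,0)$. Customers 1 and 3 are located at $(5,0)$, and customer 2 is located at $(0,3)$. Customer 1 is served at time 1 with SoC 9.*

- *If $u_2\ge9$, the vehicle can recharge at $h$ and reach customer 2 with SoC 5. It returns directly to $h$ and serves customer 3 at time 17.*
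- *If $7\le u_2<9$, it reaches customer 2 with an SoC below 5. It must continue to $k$, and customer 3 cannot be served before time 21.*

For an arrival at time $t$ with SoC $b$, we consider the *potential* $\varphi=t-b/\alpha$. It is constant along each element of a time-battery curve. Recharging leaves it unchanged, and driving a distance $c$ increases it by $\beta c$. For a given route, define
$$\varphi_j=\max\{\,l_j-(B-p_j)/\alpha,\ \ \varphi_{j-1}+\tau_{j-1}+\beta\lambda_j\,\}, \tag{1}$$
where the second term is omitted for $j=1$.

**Definition 2.** *An admissible route is* promising *if $\varphi_j+q_j/\alpha\le u_j$ for all $j$.*

A promising route need not be executable, because the potential treats surplus energy as if it could be converted back into time. One additional test, which does not depend on the route, repairs this. Let
$$\hat t_1=l_1,\qquad \hat t_j=\max\{l_j,\ \hat t_{j-1}+\tau_{j-1}+\delta_j\}$$
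be the earliest service times when the battery is ignored.

**Lemma 1.** *A sequence is feasible if and only if $\hat t_j\le u_j$ for all $j$ and a promising route exists.*

Appendix A contains the proof.

### 4.2 Dynamic Program in the Plane

Consider partial routes that meet Definitions 1 and 2 before customer $j$. Let $\psi_j(g)$ be the least $\varphi_j$ among those with $g_j=g$. Since (1) is nondecreasing in $\varphi_{j-1}$, it suffices to keep these minima. We start with $\psi_1(g)=l_1-(B-c_{1,g})/\alpha$ and compute
$$f_j(h)=\min\{\psi_j(g): c_{j,g}+c_{j,h}\le B\},\quad\text{reset to }\infty\text{ if } f_j(h)+c_{j,h}/\alpha>u_j, \tag{2}$$
$$W_j(g)=\min_{h\in D}\{f_j(h)/\beta+c_{j,h}+\Delta(h,g)\}, \tag{3}$$
$$\psi_{j+1}(g)=\max\{\,l_{j+1}-(B-c_{j+1,g})/\alpha,\ \ \tau_j+\beta\,(W_j(g)+c_{j+1,g})\,\}. \tag{4}$$
A promising route exists exactly if some $f_S(h)$ is finite. Step (3) is an ordinary shortest path problem with starting values, and in the plane it can be solved without inspecting all depot pairs.

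**Theorem 1.** *Feasibility of a planar instance with arbitrary time windows and service times can be decided in $O(Sd\log^2 d)$ time on a real RAM, for $d\ge2$.*

The proof is given in Appendix B. The algorithm handles one customer at a time, so it extends a partial sequence in $O(d\log^2 d)$ time.

## 5 Lower Bounds

### 5.1 General Travel Times

Recursion (2)–(4) never obtains a better value from worse arguments. The following model allows every fixed recursion with this property.

**Definition 3.** *A* monotone program *for given $S$ and $d$ has the inputs $c_{i,k}$, $\tau_j$, $l_j$, $-u_j$, and $-B$. It is a fixed list of steps. Each step applies an arbitrary nondecreasing function of two extended real arguments to inputs or earlier results. The last result must be 0 for feasible instances and 1 for infeasible instances.*

Minima, maxima, sums, rounding, nonlinear rescaling, and the deletion of a state that exceeds a bound are all permitted.

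**Theorem 2.** *There is a monotone program with $O(Sd^2+d^3)$ steps. For $S=3N$ and $d=2n+3$ with $N,n\ge1$, every monotone program has $\Omega(Sd^2/\log^3(Sd))$ steps. This holds even if it only has to be correct for travel times in $\{1,2\}$, capacity $B=2$, and a single deadline.*

The proof is in Appendix C. The algorithm of [15] scans depots in a data-dependent order, so it is not literally a monotone program. For $S\ge d$, however, monotone programs match its running time, and they can undercut it by at most a factor $O(\log^3 S)$.

### 5.2 Depots on a Line

For the planar bounds, we place all depots on a short segment and the customers far away, alternately to the left and to the right. Successive depot choices then behave like the moves of a token.

**Definition 4.** *A* token game *consists of a finite set $Z=-Z$ of integers with $R=\max Z\ge1$, and instructions $(s_j,\mu_j)$ for $j=1,\dots,S$, where $S\ge2$. Each $s_j$ is an integer with $|s_j|\le2R$, each $\mu_j$ is 0 or 1, and $\mu_1=\mu_S=0$.*

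*A* play *moves the token in step $j$ from some $x_j\in Z$ to some $y_j\in Z$, with* slack *$r_j=s_j-(y_j-x_j)\ge0$. Between two steps, the token* jumps *by $v_j=x_{j+1}-y_j$. The cost of the play is*
$$\sum_{j\le S}\mu_jr_j+\sum_{j<S}(5|v_j|-4v_j),$$
*and the* value *of the game is the minimum cost.*

Thus, instruction $j$ moves the token upward by at most $s_j$, and falling short is charged if $\mu_j=1$. A jump costs at least its length.

**Lemma 2.** *For each token game and integer $k\ge0$, there is a planar instance with $|Z|$ collinear depots, $S$ customers, and a single deadline that is feasible if and only if the value is at most $k$. Its coordinates, capacity, and deadline are integers bounded by a polynomial in $R+S+k$, and each is computable in time polylogarithmic in this quantity. For fixed $Z$ and $S$,*

- *the depots and $B$ are fixed,*
- *the location of customer $j$ depends only on instruction $j$ and the parity of $j$, and*
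- *the deadline depends only on $k$, the sum $\sum_j s_j$, and the last instruction.*

**Theorem 3.** *Given binary strings of lengths $n,m\ge1$ and an integer $0\le k\le n$, one can construct in near-linear time a planar instance that is feasible if and only if the strings have a common subsequence of length $k$. The instance has $12m+7$ collinear depots, $4n+3$ customers at no more than nine addresses, and a single deadline. Its coordinates, capacity, and deadline are polynomially bounded integers.*

Both statements are proven in Appendix D. Abboud et al. [1, Corollaries 1 and 2] show the following for the longest common subsequence of two binary strings of length $N$:

- Time $O(N^{2-\varepsilon})$ for some $\varepsilon>0$ implies that $\mathsf{E}^{\mathsf{NP}}$ has no non-uniform formulas of size $2^{o(n)}$.
- Time $O(N^2/\log^cN)$ for every $c>0$ implies that $\mathsf{NTIME}[2^{O(n)}]$ has no non-uniform circuits of polynomial size and logarithmic depth.

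A binary search over $k$ transfers these statements to our problem.

**Corollary 1.** *The same two conclusions follow if the instances of Theorem 3 can be decided on a word RAM within the respective time bounds, with $N=S+d$.*

### 5.3 Size of Labels

We next ask what an algorithm has to remember about a part of a tour.

**Definition 5.** *Fix the depots and $B$. Two customer sequences are* equivalent prefixes *if, whatever sequence is appended, both results are feasible or both are infeasible. They are* equivalent segments *if this holds whatever sequences are placed before and after them. A* prefix label *or* segment label *encodes sequences by bit strings of a common length such that sequences with the same code are equivalent in the respective sense.*

The encoding may depend on the depots in any way, and its computation time is not restricted.

**Theorem 4.** *For all $n\ge2$ and $m\ge1$, there are $d=2n$ collinear depots in the plane and $\binom{m+n-1}{n-1}$ pairwise inequivalent prefixes, each with $2m+1$ customers and no time restrictions. The coordinates and the capacity are integers polynomial in $m+n$. For $m=n^2$, every prefix label has at least $(n-1)\log_2n$ bits.*

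The proof is in Appendix D. For $m=n^2$ and rounded distances, a time-battery curve consists of $O(d)$ numbers with $O(\log d)$ bits each. Its size is therefore optimal up to a constant factor.

For prefixes, $O(d)$ numbers suffice regardless of the number of customers. For segments, no function of $d$ does.

**Theorem 5.** *For every $n\ge1$, there are two depots in the plane and $\binom{n^2}{n}$ pairwise inequivalent segments of $2n-1$ customers. The customers share two addresses, the segments differ only in their deadlines, and all data are integers of size $O(n^3)$. Hence, every segment label has at least $n\log_2n$ bits.*

The proof in Appendix E repeats Example 1. Listing all customers of such a segment takes only $O(n\log n)$ bits, so no encoding saves more than a constant factor.

**Comment 1.** *Two depots are necessary. With one depot, the route is unique. Across a segment, the recursions for $\varphi$ and $\hat t$ then compose to maps $x\mapsto\max\{x+a,a'\}$ with domains $x\le a''$. By Lemma 1, a constant number of values describes the segment.*

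## 6 Conclusion

We examined the limits of the dynamic program behind the branch-and-price algorithm of [15]. For general metrics, its running time is nearly optimal compared with monotone programs. In the plane, a factor of almost $d$ can be saved, and for $S=\Theta(d)$ a further polynomial saving would also speed up the longest common subsequence problem. Time-battery curves have optimal worst-case size for the beginning of a tour, while the middle of a tour admits no compact exact summary.

It remains open whether non-monotone methods, such as those of [2] and [8], give a polynomial improvement for general metrics with time windows. Moreover, our planar examples depend on precise distances and deadlines. It would be useful to know how small labels can become when slight violations are tolerated. We have not tested the planar algorithm computationally.

## Appendix A: Proof of Lemma 1

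For a given route, consider service times $t_j$ and SoCs $b_j$ with
$$t_j\ge l_j,\qquad q_j\le b_j\le B-p_j, \tag{5}$$
$$t_j\ge t_{j-1}+\tau_{j-1}+\lambda_j+\max\{0,\ b_j-b_{j-1}+\lambda_j\}/\alpha\qquad(j\ge2). \tag{6}$$

**Claim 1.** *An admissible route can be executed if and only if (5) and (6) have a solution with $t_j\le u_j$ for all $j$.*

*Proof.* The actual times and SoCs of an execution satisfy these conditions. For the converse, surplus energy is never harmful, so we may pretend that the vehicle leaves customer $j-1$ with SoC exactly $b_{j-1}$. This suffices to reach $h_{j-1}$. At each depot before $g_j$, it charges what is missing for the next edge. At $g_j$, it charges what is missing to have $p_j+b_j\le B$ units. The total amount charged is the maximum in (6), and any remaining time is spent waiting at $g_j$. □

**Claim 2.** *For an admissible route, define $\varphi_j$ by (1), and let*
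$$t_j=\max\{\,l_j,\ \ \varphi_j+q_j/\alpha,\ \ t_{j-1}+\tau_{j-1}+\lambda_j\,\},\qquad b_j=\alpha(t_j-\varphi_j), \tag{7}$$
*omitting the third term for $j=1$. This solves (5) and (6), and every solution has times and potentials at least as large. If the third term attains the maximum, then $b_j\le b_{j-1}-\lambda_j$.*

*Proof.* In terms of potentials, (6) is the pair of inequalities
$$t_j\ge t_{j-1}+\tau_{j-1}+\lambda_j,\qquad \varphi_j\ge\varphi_{j-1}+\tau_{j-1}+\beta\lambda_j .$$
The remaining terms of (1) and (7) are lower bounds implied by (5). Minimality follows by induction.

It remains to verify $b_j\le B-p_j$. If the first term of (7) attains the maximum, this follows from (1). If the second does, then $b_j=q_j\le B-p_j$. If the third does, then (1) gives $b_j\le b_{j-1}-\lambda_j$, which is at most $B-p_j$ by induction. □

*Proof of Lemma 1.* Suppose that a route is executable. By Claims 1 and 2, the times (7) satisfy $t_j\le u_j$, so the route is promising. Since $\lambda_j\ge\delta_j$, we also have $\hat t_j\le t_j\le u_j$.

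Conversely, assume $\hat t_j\le u_j$ for all $j$. Take a shortest promising route together with its values (7). Suppose that $t_j>u_j$ for some $j$, and choose $j$ minimal.

Call an index $m$ *driven* if $t_m>\max\{l_m,\varphi_m+q_m/\alpha\}$. Index $j$ is driven, and index 1 is not. Let $i<j$ be the last index before $j$ that is not driven. For $i<m\le j$, Claim 2 gives
$$t_m=t_{m-1}+\tau_{m-1}+\lambda_m,\qquad b_m\le b_{m-1}-\lambda_m .$$
Since $b_j>q_j\ge0$, we obtain $b_i>\lambda_{i+1}\ge q_i$. As $i$ is not driven, this forces $t_i=l_i$. Therefore,
$$l_i+\sum_{m=i+1}^j(\tau_{m-1}+\delta_m)\ \le\ \hat t_j\ \le\ u_j\ <\ t_j\ =\ l_i+\sum_{m=i+1}^j(\tau_{m-1}+\lambda_m).$$
Hence, $\lambda_m>\delta_m$ for some $m$ with $i<m\le j$.

Replace the depot path between customers $m-1$ and $m$ by a single depot that attains $\delta_m$. Only $q_{m-1}$, $\lambda_m$, and $p_m$ change. The new values satisfy
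$$q'_{m-1}+p'_m=\delta_m<\lambda_m\le b_{m-1}-b_m,$$
so $q'_{m-1}\le b_{m-1}$ and $p'_m\le B-b_m$. The old times and SoCs thus satisfy (5) and (6) for the new route. In particular, the new route is admissible, and by Claim 2 its potentials $\varphi'$ are no larger than the old ones.

The condition of Definition 2 is therefore preserved at every index other than $m-1$. At $m-1$, the minimality of $j$ gives
$$\varphi'_{m-1}+q'_{m-1}/\alpha\le\varphi_{m-1}+b_{m-1}/\alpha=t_{m-1}\le u_{m-1}.$$
We have found a shorter promising route, a contradiction. Thus $t_j\le u_j$ for all $j$, and Claim 1 applies. □

## Appendix B: Proof of Theorem 1

The next claim is the method of Wang and Xue [18]. We include the argument because we need arbitrary starting values and rounded distances.

**Claim 3.** *For Euclidean distances and any $w:D\to\mathbb R\cup\{\infty\}$, all values $W(g)=\min_h\{w(h)+\Delta(h,g)\}$ can be computed in $O(d\log^2d)$ time.*

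*Proof.* We maintain upper bounds $\omega$ on $W$, initially $\omega=w$. For $U,V\subseteq D$, the operation $\mathrm{Relax}(U,V)$ lowers each $\omega(v)$, $v\in V$, to
$$\min\{\omega(u)+c_{u,v}:u\in U,\ c_{u,v}\le B\}$$
if this is smaller, using the values from before the operation.

To implement it, sort the depots of $U$ with finite value by nondecreasing $\omega$. For a given $v$, find the first depot $u$ with $c_{u,v}\le B$, if there is one. A later depot that is out of range of $v$ is worse than $u$. We can therefore minimize over the whole suffix starting at $u$ and ignore the range condition.

Build a balanced tree over the sorted list. At each node, store the ordinary and the additively weighted Voronoi diagram of its depots [5], with point location [4]. Each of the two searches needs $O(\log d)$ nearest neighbor queries. Including the construction, the operation takes $O((|U|+|V|)\log^2d)$ time.

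Cover the depot coordinates on each axis greedily by disjoint half-open intervals of length $B/2$. The products of these intervals divide the depots into cells of diameter less than $B$. Let $N(C)$ contain the depots in the $5\times5$ block of cells around a cell $C$. It includes every depot within distance $B$ of a depot in $C$.

Repeatedly choose, among the depots in unprocessed cells, a depot $k$ with the least value, and stop if this value is infinite. For the cell $C$ of $k$, perform $\mathrm{Relax}(N(C),C)$, then $\mathrm{Relax}(C,N(C))$, and mark $C$ as processed. Each depot takes part in $O(1)$ operations, so a heap gives the stated running time.

We show by induction that processed depots have correct values and that their edges have been relaxed with these values. On an optimal path, the first unprocessed depot then has a correct value. Hence, $W(v)\ge\omega(k)=W(k)$ for every unprocessed $v$.

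Let $v\in C$, so that $W(v)\le W(k)+B$, and take an optimal path to $v$ with the fewest edges. If it has no edge, $\omega(v)$ is correct. Otherwise, let $u\in N(C)$ precede $v$. If the path starts at $u$, then $\omega(u)$ is correct. If $u$ has a predecessor $u'$, then $c_{u',v}>B$, since otherwise $u$ could be skipped. It follows that
$$W(u')\le W(v)-c_{u',v}<W(k).$$
Thus $u'$ is processed, and again $\omega(u)$ is correct. The first operation therefore makes $\omega(v)$ correct, and the second relaxes its edges. □

*Proof of Theorem 1.* For each customer, (2) takes $O(d\log d)$ time by sorting the depots by $c_{j,g}$ and forming prefix minima. Claim 3 evaluates (3). Step (4) and the computation of $\hat t_j$ take $O(d)$ time. Lemma 1 shows correctness.

For rounded distances, write $\alpha=a/a'$ with positive integers $a,a'$. All finite $f_j(h)$ are multiples of $1/a$, so the starting values in (3) are multiples of $1/(a+a')$. We treat their $a+a'=O(1)$ residue classes modulo 1 separately and take the minimum of the results.

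Within one class, the starting values can be shifted to integers. For integer $\omega$ and $B$, rounding changes no range condition, and the minimum in Relax is the rounded-up Euclidean minimum. Rounded distances satisfy the triangle inequality, so the correctness argument is unchanged. □

## Appendix C: Proof of Theorem 2

**Claim 4.** *Consider the subgraphs $X$ of the complete tripartite graph with parts of sizes $N$, $n$, and $n$. Suppose that a list of $t$ nondecreasing binary operations outputs 1 if $X$ contains a triangle and 0 otherwise. Each input is a constant or a nondecreasing function of one edge indicator. Then $t\ge Nn^2/\ell^3$, where $\ell=2\lceil\log_2(Nn^2)\rceil+2$.*

*Proof.* We may assume $t<Nn^2$. Call a function *simple* if it has the form
$$X\mapsto\max\big(\{\gamma_0\}\cup\{\gamma_e:e\in A\cap X\}\big), \tag{8}$$
where the edge set $A$, its *support*, touches at most $\ell$ vertices. All inputs are simple. We assign a simple approximation to each step in turn.

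Let $G$ be the operation of the step applied to the approximations of its two arguments, and let $A$ be the union of their supports. Define $G'$ by (8) with $\gamma_0=G(\emptyset)$ and $\gamma_e=G(\{e\})$. The function $G$ is nondecreasing and depends only on $A\cap X$. Hence, $G'\le G$, with equality if $|A\cap X|\le1$.

If $A$ touches at most $\ell$ vertices, the approximation is $G'$. Otherwise, sort $A$ by nonincreasing $\gamma_e$, and let $A'$ be the longest initial part that touches at most $\ell$ vertices. It touches at least $\ell-1$ vertices. The approximation is then (8) with support $A'$ and with $\gamma_0$ raised to $\min_{e\in A'}\gamma_e$. It is at least $G'$, with equality if $X$ meets $A'$.

First, let $X$ be a single triangle. The approximation of a step is at least $G(X)$ unless $X$ has two edges in $A$. In that case, all three vertices of $X$ lie among the at most $2\ell$ vertices touched by $A$. As the graph is tripartite, this holds for at most $(2\ell/3)^3$ triangles. By induction and monotonicity, the approximate output is at least 1 on all but $t(2\ell/3)^3$ triangles.

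Second, color the vertices independently and uniformly with two colors, and let $X$ consist of the bichromatic edges. This graph has no triangle. The approximation of a step is at most $G(X)$ unless its support was truncated and $X$ misses $A'$. The set $A'$ contains a forest with at least $(\ell-1)/2$ edges, so this event has probability at most $2^{-(\ell-1)/2}\le1/(Nn^2)$. Since $t<Nn^2$, some coloring avoids all these events. For this coloring, the approximate output is at most 0. Consequently, its constant $\gamma_0$ is at most 0.

Every triangle with approximate output at least 1 must therefore contain an edge of the final support. There are at most $\ell^2/2$ such edges, and each lies in at most $\max\{N,n\}$ triangles. The true output depends on all $2Nn+n^2$ edges, so $t\ge Nn\ge\max\{N,n\}$. Altogether,
$$Nn^2\le t(2\ell/3)^3+t\ell^2/2\le t\ell^3 .\qquad□$$

*Proof of Theorem 2.* Let $I(x)=0$ for $x\le0$ and $I(x)=\infty$ otherwise. This function is nondecreasing. The Floyd–Warshall recursion with lengths $c_{h,g}+I(c_{h,g}-B)$ computes $\Delta$ in $O(d^3)$ monotone steps. The conditions in (2) and the tests $\hat t_j\le u_j$ can likewise be expressed by adding values of $I$. Recursion (2)–(4) then takes $O(d^2)$ steps per customer, and Lemma 1 gives the upper bound.

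For the lower bound, let $X$ be a tripartite graph with parts $J$, $D_1$, $D_2$ of sizes $N$, $n$, $n$. The depots are $D_1\cup D_2\cup\{o_1,o_2,o_3\}$. Each $j\in J$ contributes three consecutive customers $j_1,j_2,j_3$. The following pairs have travel time 1:

- customer $j_i$ and depot $o_i$, for $i=1,2,3$;
- customer $j_i$ and a depot of $D_i$ that is adjacent to $j$ in $X$, for $i=1,2$;
- a depot of $D_1$ and a depot of $D_2$ that are adjacent in $X$.

All other travel times between distinct locations are 2, so the triangle inequality holds. Let $B=2$.

A route is admissible exactly if all its edges at customers have length 1. Consecutive customers have no common depot at distance 1, so every depot path contains an edge. A path of length 2 is always available. A path of length 1 is available only between $j_1$ and $j_2$, and exactly if $j$ lies in a triangle. The paths can be chosen independently, whence
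$$\Lambda^*=4S-2-|\{j\in J: j\text{ lies in a triangle}\}| .$$
By Observation 1, the instance with deadline $F(4S-3)$ is feasible if and only if $X$ has a triangle. This deadline does not depend on $X$.

Negate all values of a monotone program, replacing each operation $\Phi(x,y)$ by $-\Phi(-x,-y)$, and add 1 to the output. The result satisfies the assumptions of Claim 4. □

## Appendix D: Proofs of Lemma 2 and Theorems 3 and 4

*Proof of Lemma 2.* Let
$$K=10S,\qquad L=10K^2R^2,\qquad B=2L+2 .$$
For each $z\in Z$, place a depot at $(5Kz,0)$. With $\sigma_j=(-1)^j$ and $\rho_j=L-(4-\mu_j)Ks_j/2$, place customer $j$ at
$$\frac{\rho_j}{5}\,\big(\sigma_j(4-\mu_j),\ 3+\mu_j\big).$$
This is an integer point at distance $\rho_j$ from the origin. Its squared distance from depot $z$ is
$$a^2+(3+\mu_j)^2K^2z^2,\qquad\text{where } a=\rho_j-\sigma_j(4-\mu_j)Kz .$$
The integer $a$ is at least $L-8KR\ge8K^2R^2$, so the second summand is at most $2a$. The travel time therefore lies in $[a,a+1]$, with or without rounding.

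Write the depots $g_j$ and $h_j$ of a route as $z=\sigma_jx_j$ and $z=-\sigma_jy_j$, which is possible because $Z=-Z$. Then
$$p_j+q_j=2L-(4-\mu_j)Kr_j+\varepsilon_j,\qquad 0\le\varepsilon_j\le2 .$$
As $r_j$ is an integer, $p_j+q_j\le B$ holds exactly if $r_j\ge0$. The direct edge from $h_j$ to $g_{j+1}$ has length $5K|v_j|\le B$, and no depot path is shorter. Hence, plays correspond to admissible routes with direct depot paths.

Using $\sum_jr_j=\sum_js_j-(y_S-x_1)+\sum_jv_j$, the length of such a route is
$$2LS-4K\sum_js_j+K\big(\text{cost}+4(y_S-x_1)\big)+\sum_j\varepsilon_j .$$
Since $\mu_1=\mu_S=0$, setting $x_1=R$ and $y_S=-R$ keeps a play valid and does not change its cost. With $\Lambda_0=2LS-4K\sum_js_j-8KR$, we obtain
$$0\le\Lambda^*-\Lambda_0-K\cdot\text{value}\le2S .$$
Let $\Lambda_k=\Lambda_0+Kk+2S$. If the value is at most $k$, then $\Lambda^*\le\Lambda_k$. Otherwise, $\Lambda^*\ge\Lambda_k+8S$. By Observation 1, the deadline $\lceil F(\Lambda_k)\rceil$ separates the two cases. The remaining assertions follow from the formulas. □

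*Proof of Theorem 3.* Let the strings be $\xi_1\dots\xi_n$ and $\eta_1\dots\eta_m$. Set $M=n+2$, $\nu(0)=3$, and $\nu(1)=7$. For $i=0,\dots,2m$, group $i$ has the *base* $15Mi$ and consists of the points
$$15Mi+\{0,\ M,\ 3M-1,\ 7M-1\}\quad\text{if } i\text{ is even},$$
$$15Mi+\{0,\ \nu(\eta_h)M\}\quad\text{if } i=2(m-h)+1 .$$
Let $Z$ contain these points and their negatives. Then $|Z|=12m+7$, and distinct points are at least $M$ apart.

The first instruction is $(2R,0)$. Each letter $\xi_j$ contributes a *round*
$$(M,1),\quad(-M,0),\quad(\nu(\xi_j)M,1),\quad(1-\nu(\xi_j)M,0).$$
The last two instructions are $(R,0)$ and $(-2R,0)$. At most nine combinations of instruction and parity occur. By Lemma 2, it suffices to show that the value is $n$ minus the length of a longest common subsequence.

Given a common subsequence, start the first round at the base of group $2m$. Every round will start at an even base, where its first instruction costs nothing.

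- If $\xi_j$ is unmatched, return to this base, pay 1 for the third instruction, and return again.
- If $\xi_j$ is matched to $\eta_h$, use the second instruction to descend to the base of the group of $\eta_h$. The third instruction then costs nothing. Use the fourth to descend to the next even base.

The last two instructions can be executed from any nonnegative point. The cost of this play is the number of unmatched letters of $\xi$.

Conversely, consider a play of cost at most $n$. It has no nonzero jump, because such a jump costs at least $M$. An instruction with $\mu=1$ and its successor together move the token upward by at most 1, and hence not upward at all. The last two instructions require the token to be nonnegative before them. Thus, the instructions with $\mu=1$ start at a nonincreasing sequence of nonnegative points.

Consider such an instruction $(fM,1)$, where $f\in\{1,3,7\}$. Its slack is at most $n$, so the token moves upward. Round both endpoints up to multiples of $M$, which changes each by at most 1. The rounded difference lies in $[fM-n-1,\,fM+1]$ and therefore equals $fM$.

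Rounded points of different groups are at least $8M$ apart. Within $\{0,1,3,7\}$, the differences 1, 3, and 7 occur only with lower endpoint 0. The instruction therefore starts at the base of a group and ends in the same group.

It follows that the first instruction of a round uses an even group. The third uses either an even group at cost 1, or an odd group with letter $\xi_j$ at cost 0. An even group is used between any two uses of odd groups, so the odd groups strictly descend. The rounds of cost 0 thus form a common subsequence. □

*Proof of Theorem 4.* Let $M=m+2$ and $z_i=1-M(2i-1)$ for $i=1,\dots,n$, and let $Z=\{\pm z_1,\dots,\pm z_n\}$. Distinct points are at least $2m+2$ apart.

For a multiset $Q$ of $m$ numbers from $\{1,\dots,n\}$, the prefix consists of the instruction $(-R-1,0)$, followed by the pair
$$(2Mk,1),\quad(2-2Mk,0)$$
for each $k\in Q$ in sorted order. For $i\in\{1,\dots,n\}$, continuation $i$ consists of $(R-z_i,0)$ and $(-2R,0)$. Since $n\ge2$, all shifts are at most $2R$ in absolute value. We show that the combined game has value $2\,|\{k\in Q:k\ge i\}|$, counted with multiplicity.

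If $k<i$, then $z_i+2Mk=z_{i-k}$ belongs to $Z$. If $k\ge i$, the largest point of $Z$ not exceeding $z_i+2Mk$ is smaller by exactly 2. A token that starts every pair at $z_i$ and returns there attains the stated cost.

Conversely, a play of cost at most $2m$ has no nonzero jump. The token is negative after the first instruction, no pair moves it upward, and it must be at least $z_i$ before the continuation. Every pair therefore starts at some $z_{i'}$ with $i'\le i$. Each $k\ge i$ then costs at least 2, which proves the formula.

Two different multisets give different values for some $i$. Apply Lemma 2 to both games, with the smaller value as the threshold. The games agree in $Z$, $S$, $\sum_js_j$, and the continuation. The two instances thus have the same depots, capacity, last two customers, and deadline, but exactly one is feasible. Only the last customer needs a deadline, and the customers of a prefix do not depend on $i$ or on the threshold. Hence, the prefixes are inequivalent.

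There are $\binom{m+n-1}{n-1}$ multisets. For $m=n^2$, this number is at least $n^{n-1}$. □

## Appendix E: Proof of Theorem 5

*Proof.* Choose an integer $K=O(n^2)$ such that $K/\alpha$ is an integer of at least $n^2$. Place the depots at $(0,0)$ and $(4K,0)$, and let $B=10K$. The two addresses are $A=(0,3K)$ and $P=(5K,0)$. All travel times to depots are integers, and every route is admissible.

Let $\Theta=\{\theta_1<\dots<\theta_n\}$ be a subset of $E=\{K+1,\dots,K+n^2\}$. Its segment is
$$A_1,P_1,A_2,\dots,P_{n-1},A_n,$$
where the letters indicate the addresses. All service times are zero, and all windows open at zero. The customers $P_i$ have no deadline, and $A_i$ has the deadline
$$u_i=\theta_i+6K+2K/\alpha+14\beta K(i-1).$$
Before the segment, we place a customer $P_0$ with window $[l,\infty)$, where $l\in E$. After it, we place a customer $P_n$ with window $[0,u]$. Both are located at $P$ and have service time zero.

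We apply Lemma 1. The least potential at $P_0$ is $l-9K/\alpha$. At later customers, the first term of (1) is never larger than the second, because $l_j=0$, $\varphi_{j-1}\ge-B/\alpha$, and $\lambda_j\ge p_j$.

From $P$ to $A$, it is best to take the shortest connection, of length $6K$. From $A$ to $P$, there are two relevant choices:

- the *direct* connection, with $q=5K$ and length $6K$;
- the *detour*, with $q=3K$ and length $8K$.

If $r\le i-1$ detours have been taken before $A_i$, the potential at $A_i$ is
$$l+6K-3K/\alpha+\beta K\big(12(i-1)+2r\big).$$
By Definition 2, the direct connection is allowed at $A_i$ exactly if
$$l\le\theta_i+2\beta K(i-1-r).$$
For the detour, the right-hand side is larger by $2K/\alpha\ge 2n^2$, so the detour is always allowed.

Let $N_\Theta(l)=|\{i:\theta_i<l\}|$. If the first direct connection is taken at $A_i$, then $r=i-1$, and hence $l\le\theta_i$. At least $N_\Theta(l)$ detours are therefore necessary. Taking the detour at the first $N_\Theta(l)$ customers $A_i$ and the direct connection at all others is allowed. With $q=K$ at $P_n$, a promising route thus exists if and only if
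$$u\ \ge\ l-8K/\alpha+\beta K\big(12n+2N_\Theta(l)\big). \tag{9}$$

The battery-free times impose no further condition. At $A_i$, they equal $l+6K+12K(i-1)\le u_i$. At $P_n$, the time is $l+12Kn$, which is below the right-hand side of (9). Hence, (9) characterizes feasibility.

For $\Theta\ne\Theta'$, let $l-1$ be the least element of their symmetric difference. As both sets have $n$ elements, $l$ belongs to $E$, and $N_\Theta(l)\ne N_{\Theta'}(l)$. Choose $u$ as the smaller of the two right-hand sides of (9). Exactly one of the two sequences is then feasible. All $\binom{n^2}{n}\ge n^n$ segments are therefore pairwise inequivalent. □
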